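# Universality of zero-determinant strategies that control all payoffs in repeated games

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-determinant (ZD) strategy imposes linear relations on the average payoffs of a repeated game. Ueda and Tanaka found that one player can impose enough relations to fix everybody's payoff, and they gave two obstructions to such control in weakly symmetric games. We show that these obstructions cannot be completed to a polynomial-time criterion unless $\mathrm P=\exists\mathbb R$. We work with finite games, perfect monitoring and no discounting. For every fixed $N\ge3$, deciding whether a weakly symmetric $N$-player game admits a ZD strategy of dimension $N$ is complete for the existential theory of the reals. For two players the problem is solvable in polynomial time, with rational probabilities. The hardness follows from a universality theorem: every semialgebraic set of positive vectors defined over $\mathbb Q$ is the set of possible ratios of certain transition probabilities in some such game. In particular, there are three-player games with integer payoffs in which fixing all payoffs is possible but requires probabilities whose ratio is any prescribed positive algebraic number, or permits doubly exponential transients. These lower bounds hold for all memory-one strategies, whether ZD or not.

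## Introduction

Press and Dyson showed that a player in the repeated prisoner's dilemma can force the two average payoffs onto a line [1]. Their ZD strategies were later extended to general action spaces [2]. Ueda and Tanaka described a ZD strategy by a linear space of relations, whose dimension can exceed one [3]. With $N$ players, a strategy of dimension $N$ determines all average payoffs. They constructed one for two players. They also proved that, in a weakly symmetric game, dimension $N$ requires both zero entries in the strategy vectors and ties among the payoffs [3, Propositions 3 and 4]. They presented these facts as evidence that such strategies are difficult to construct, and asked for a general existence criterion.

For one relation the question has a simple answer. Ueda proved that a nonzero combination of the payoffs and a constant can be controlled by a ZD strategy exactly when one action always makes it nonnegative and another always makes it nonpositive [4]. Dimou and McAvoy allowed arbitrary memory and discounting, and showed that enforceability of one relation can be decided by linear programming [5]. Feedback control of one quantity has also been characterized in stochastic games with deterministic transitions [6].

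This paper shows that the situation changes at three relations. We make four contributions. First, we encode arbitrary polynomial systems in the ZD strategies of dimension $N$ of weakly symmetric games, for each $N\ge3$. Second, we deduce that existence of these strategies is $\exists\mathbb R$-complete. Third, we give unconditional lower bounds on the algebraic complexity and on the transients of memory-one strategies that fix all payoffs. Fourth, we give a polynomial-time algorithm for two players, so that three is the exact threshold.

Theorems of this type go back to Mnëv [7], and they are known for Nash equilibria [8]. The closest geometric results concern nested polytopes. These can require irrational coordinates in dimension three [9], and they are universal when the dimension may grow, by work of Shitov and of Dobbins, Holmsen and Miltzow (see [10]). Our problem prescribes tangent cones of a polytope instead, and the dimension has to remain three.

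Throughout, payoffs are undiscounted and monitoring is perfect. The lower bounds therefore also apply to the larger class of public-monitoring games of Ref. [3].

## Setup

There are $N$ players with finite action sets. A state is an action profile $\sigma=(a,b)$, where $a$ is the action of player 1 and $b$ lists the other actions. Its payoff vector is $s(\sigma)=(s_1(\sigma),\dots,s_N(\sigma))$. In algorithmic statements, the input is the table of rational payoffs.

A permutation $\pi$ of the players is a symmetry if it preserves the action sets and $s_{\pi(k)}(\sigma)=s_k(\sigma_{\pi(1)},\dots,\sigma_{\pi(N)})$ for all $k$ and $\sigma$. The game is *weakly symmetric* if its symmetries act transitively on the players.

A memory-one strategy of player 1 is a conditional probability $T(a'|\sigma)$. Its strategy vectors are the functions $(a,b)\mapsto T(a'|a,b)-\delta_{a',a}$, one for each $a'$. Let $V$ be the intersection of their span with $\operatorname{span}(1,s_1,\dots,s_N)$. Following Ref. [3], $T$ is a *ZD strategy of dimension $d$* if $\dim V=d\ge1$.

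**Definition 1.** A memory-one strategy of player 1 *fixes the payoffs at* $e\in\mathbb R^N$ if $\sum_\sigma\rho(\sigma)s(\sigma)=e$ for all memory-one strategies of the other players and all stationary distributions $\rho$ of the resulting Markov chain.

Strategy vectors have mean zero under every stationary distribution, so $1\notin V$. Consequently $\dim V=N$ holds exactly when $1,s_1,\dots,s_N$ are linearly independent and there are $e\in\mathbb R^N$ and points $c_a\in\mathbb R^N$ with
$$
s(a,b)-e=\sum_{a'}T(a'|a,b)\,(c_{a'}-c_a)\qquad\text{for all }(a,b). \tag{1}
$$
Such a strategy fixes the payoffs at $e$.

To obtain Eq. (1), it suffices to find representations
$$
s(a,b)-e=\sum_{a'\ne a}\mu(a'|a,b)\,(c_{a'}-c_a),\qquad \mu\ge0. \tag{2}
$$
Indeed, for small $\varepsilon>0$ we can put $T(a'|a,b)=\varepsilon\mu(a'|a,b)$ for $a'\neq a$, give the remaining probability to $a$, and replace each $c_a$ by $c_a/\varepsilon$.

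## Results

### Universality

We encode the following systems.

**Definition 2.** A *product system* in positive real variables $v_1,\dots,v_n$ is a nonempty finite list of inequalities
$$
A_kD_k\ge B_kC_k\qquad(k=1,2,\dots),
$$
where $A_k,B_k,C_k,D_k$ are nonempty sums of variables, with repetitions allowed. Its *length* $m$ is the total number of occurrences of variables.

Our main result is the following.

**Proposition 1.** *Fix $N\ge3$. From a product system with $n$ variables and length $m$, one can construct in time polynomial in $m+n$ a weakly symmetric $N$-player game and states $\sigma^1,\dots,\sigma^n$ with $s_2(\sigma^j)=1$. The game has $O(mn)$ actions per player and integer payoffs of absolute value $O(m+n)$. Let $p_j$ be the probability that player 1 changes her action after $\sigma^j$. Then:*

*(a) If a memory-one strategy of player 1 fixes the payoffs, then it fixes them at $0$, every $p_j$ is positive, and $(1/p_1,\dots,1/p_n)$ solves the system.*

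*(b) If $v$ solves the system, then for every sufficiently small $\varepsilon>0$ player 1 has a ZD strategy of dimension $N$ with $p_j=\varepsilon/v_j$ for all $j$.*

The proof is in Methods. The next lemma shows what product systems can express.

**Lemma 1.** *Consider finitely many polynomial equations with integer coefficients, in positive variables $x_1,\dots,x_r$ and possibly further real variables. There is a product system for which the vectors $(v_2/v_1,\dots,v_{r+1}/v_1)$, with $v$ a solution, are exactly the vectors $x$ that extend to a solution of the equations. For equations of bounded degree it can be constructed in polynomial time.*

*Proof.* Write each real variable as a difference of two positive ones. In each equation, move the negative terms to the other side and add $1$ to both sides. Each side can now be evaluated from $1$ and the variables by additions and multiplications, with coefficients obtained by repeated doubling. Give each intermediate value, which is positive, a new variable.

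Represent all values as ratios $v_i/v_1$. Addition, multiplication and equality become
$$
(v_i+v_j)v_1=v_lv_1,\qquad v_iv_j=v_lv_1,\qquad v_iv_1=v_jv_1 .
$$
Each of these is a pair of admissible inequalities. ∎

### Complexity of the existence problem

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals. It contains NP, and real solvability of systems of quadratic equations with integer coefficients is complete for it (see [11]).

**Proposition 2.** *Fix $N\ge3$. Deciding whether player 1 has a ZD strategy of dimension $N$ is $\exists\mathbb R$-complete. Deciding whether she has any memory-one strategy that fixes the payoffs is $\exists\mathbb R$-hard. Both statements hold for weakly symmetric games whose payoffs are integers bounded by a polynomial in the number of actions.*

*Proof.* Linear independence can be checked in polynomial time. Eq. (1), together with the requirement that $T$ be a conditional probability, is a polynomial system of polynomial size in $T$, $c$ and $e$. This proves membership.

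For hardness, apply Lemma 1 with $r=0$ to a quadratic system, and then apply Proposition 1. If the system is solvable, there is a ZD strategy of dimension $N$. Otherwise no memory-one strategy fixes the payoffs. ∎

Thus, unless $\mathrm{NP}=\exists\mathbb R$, existence does not even have certificates that can be checked in polynomial time.

### Irrational probabilities and long transients

The next consequences need no assumption from complexity theory.

**Proposition 3.** *Fix $N\ge3$, and let $X\subseteq(0,\infty)^r$ be a semialgebraic set defined over $\mathbb Q$. There is a weakly symmetric $N$-player game with integer payoffs and states $\sigma^1,\dots,\sigma^{r+1}$ such that*
$$
X=\{(p_1/p_2,\dots,p_1/p_{r+1})\},
$$
*where the right side ranges over the ZD strategies of dimension $N$. The same equality holds when it ranges over all memory-one strategies that fix the payoffs.*

*Proof.* A condition $P>0$ is equivalent to solvability of $y^2P=1$. Unions and intersections of zero sets are given by products and by sums of squares. Hence $X$ is the projection of a real zero set of an integer polynomial. Apply Lemma 1 and Proposition 1. ∎

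For example, let $X=\{\theta\}$ for a positive algebraic number $\theta$. Player 1 can then fix all payoffs, but every memory-one strategy that does so has $p_1/p_2=\theta$.

**Proposition 4.** *For every $n\ge1$ there is a weakly symmetric three-player game with $O(n^2)$ actions and integer payoffs of absolute value $O(n)$ that has the following properties.*

*(a) Player 1 has a ZD strategy that fixes the payoffs at $0$.*

*(b) Every memory-one strategy that fixes the payoffs has a nonzero transition probability of at most $2^{-2^n}$.*

*(c) Against every such strategy and from every initial state, the other players can reach, with probability one, a state that pays player 2 the amount $1$. They can then hold the play there for an expected number of at least $2^{2^n}$ consecutive rounds.*

*Proof.* Apply Proposition 1 to the solvable system
$$
v_2v_1\ge(v_1+v_1)v_1,\qquad v_{j+1}v_1\ge v_jv_j\quad(2\le j\le n+1).
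$$
This gives (a). Every solution has $v_{n+2}/v_1\ge2^{2^n}$. Hence $0<p_{n+2}\le2^{-2^n}p_1\le2^{-2^n}$, which gives (b).

The proof of Proposition 1(a) shows that, when the other players randomize uniformly, every closed communicating class contains $\sigma^{n+2}$. This state is therefore reached almost surely. If the other players then repeat their actions, the play stays there for $1/p_{n+2}$ rounds on average. ∎

### Two relations and three relations

Neither hardness nor irrationality occurs for ZD strategies in two-player games.

**Proposition 5.** *Given any two-player game with rational payoffs, one can decide in polynomial time whether player 1 has a ZD strategy of dimension $2$. If she has one, then one with rational probabilities can be found in polynomial time.*

Even within our three-player games, the difficulty appears only with the third relation.

**Proposition 6.** *Consider the game of Proposition 1 for $N=3$, whether or not the product system is solvable.*

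*(a) For any $\lambda,\lambda'\in\mathbb R^3$, player 1 has a ZD strategy with $\lambda\cdot s\in V$ and $\lambda'\cdot s\in V$.*

*(b) She has a strategy with unbounded memory under which the average payoff vector after $t$ rounds always has Euclidean norm at most $\max_\sigma\|s(\sigma)\|/\sqrt t$.*

Both propositions are proved in Methods. Part (b) uses Blackwell's approachability rule [12]. In the games of Proposition 4 it guarantees any constant accuracy after $O(n^2)$ rounds. The doubly exponential transient is therefore a cost of exact control with memory one.

## Discussion

We have located the number of players at which existence of a ZD strategy of full dimension becomes hard. With two players the problem is polynomial and has rational solutions. With three it is as hard as solving arbitrary polynomial systems over the reals, even under weak symmetry. This gives a precise form to the difficulty noted by Ueda and Tanaka.

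The results have three limitations. First, they concern exact control in specially constructed games with many payoff ties. Some ties are unavoidable by Proposition 4 of Ref. [3], and we make no claim about approximate control. Second, our games are invariant under cyclic shifts of the players, and we have not treated games invariant under all permutations. Third, some restriction on memory is necessary by Proposition 6(b). We do not know whether the lower bounds persist for memory two.

## Methods

### Proof of Proposition 1

We first translate the product system into a problem about affine functions on the plane, and then translate that problem into a game.

#### The regions

Number the occurrences of variables $1,\dots,m$, inequality by inequality, in the order $A_k,B_k,C_k,D_k$. Let $v_{j(i)}$ be the variable at occurrence $i$. Call $i$ *critical* if it is the last occurrence in some $B_k$. Put
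$$
z_i=\begin{cases}2k+1,& i\text{ in }A_k\text{ or }C_k,\\ 2k,& i\text{ in }B_k\text{ or }D_k,\end{cases}
\qquad x_i(y)=(1-y)\,i+y\,z_i,\qquad w_i(x,y)=x-x_i(y).
$$
We define three kinds of closed convex *regions* in the $(x,y)$-plane.

- **Diamonds.** For $1\le i\le m$, let $\Delta_i=\{|x-i|+|y+j(i)|\le1/3\}$.
- **Boxes.** For $0\le i\le m$ and $0\le j\le n$, let $G_{i,j}$ be the set $\{i\le x\le i+1,\ -j-1\le y\le-j\}$ with the interiors of the diamonds removed. The left bound is omitted for $i=0$, the right bound for $i=m$, and the lower bound for $j=n$. Removing a diamond cuts off a corner, which amounts to one more linear inequality.
- **Upper regions.** For $0\le i\le m$, let $U_i=\{y\ge0,\ w_i\ge0,\ w_{i+1}\le0\}$, omitting the conditions on $w_0$ and $w_{m+1}$. If $i$ is critical, we also impose $y\le1$.

There are $O(mn)$ regions. Each is given by a bounded number of *defining inequalities* $g\le0$, where $g$ is affine with integer coefficients of size $O(m+n)$.

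For small $\eta\in(0,1)$, the numbers $x_i(y)$ increase strictly with $i$ whenever $0\le y\le\eta$. The regions therefore tile the half-plane $y<\eta$. An interior point of a region with $y<\eta$ belongs to no other region, and we call it a *private point*. Higher up, the regions may overlap.

**Definition 3.** A *lifting* assigns an affine function $\ell_K$ to each region $K$ so that, for every point $\xi$,
$$
\ell_K(\xi)=\max_{K'}\ell_{K'}(\xi)\quad\Longrightarrow\quad\xi\in K .
$$

For regions that form a subdivision, this is the classical problem of recognizing a power diagram, which is a linear program (see [13]). Here the overlaps make it nonlinear. The upper regions are modeled on sticky particles [14]. Particle $i$ has mass $v_{j(i)}$ and starts along the path $x_i(y)$, and a critical index demands that two groups of particles collide by time $y=1$. The proof does not depend on this interpretation.

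**Lemma 2.** *Every lifting satisfies*
$$
\ell_{G_{0,j-1}}-\ell_{G_{0,j}}=v_j\,(y+j)\qquad(1\le j\le n) \tag{3}
$$
*for some solution $v$ of the product system. Conversely, every solution arises from a lifting in this way.*

*Proof.* We begin with a computation used in both directions. Given a positive vector $v$, give occurrence $h$ the weight $v_{j(h)}$. For the $k$th inequality, let $I$ be the set of occurrences in $A_k$ and $B_k$, and let $J$ be the set of those in $C_k$ and $D_k$. Let $X_I(y)$ and $X_J(y)$ be the weighted means of $x_h(y)$ over these sets. They are affine in $y$, with $X_I(0)<X_J(0)$ and
$$
X_I(1)=2k+\frac{A_k}{A_k+B_k},\qquad X_J(1)=2k+\frac{C_k}{C_k+D_k}.
$$
Hence
$$
X_I(1)\ge X_J(1)\iff A_kD_k\ge B_kC_k. \tag{4}
$$

*From a lifting to a solution.* At a private point of $K$, the function $\ell_K$ is strictly larger than all the others. Suppose that $K$ and $K'$ share a segment in $y<\eta$. By continuity, $\ell_K=\ell_{K'}$ on that segment. Thus $\ell_{K'}-\ell_K$ vanishes on its line and is positive on the side of $K'$.

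For the boxes this gives positive numbers $u_{i,j}$ and $v_{i,j}$ with
$$
\ell_{G_{i,j}}-\ell_{G_{i-1,j}}=u_{i,j}(x-i),\qquad
\ell_{G_{i,j-1}}-\ell_{G_{i,j}}=v_{i,j}(y+j).
$$
Compare the two routes from $G_{i-1,j}$ to $G_{i,j-1}$. They give $u_{i,j}=u_{i,j-1}$ and $v_{i,j}=v_{i-1,j}$. We may therefore write these numbers as $u_i$ and $v_j$, and Eq. (3) holds.

Let $j=j(i)$, and consider the affine function $\ell_{\Delta_i}-\ell_{G_{i-1,j}}$. It vanishes at the south and west corners of $\Delta_i$. On the northeast side it equals $u_i(x-i)+v_j(y+j)$, so its values at the north and east corners are $v_j/3$ and $u_i/3$. An affine function has the same sum over both pairs of opposite corners. Hence $u_i=v_{j(i)}$.

The difference $\ell_{U_i}-\ell_{U_{i-1}}$ is a multiple of $w_i$. On the line $y=0$ we have $\ell_{U_i}=\ell_{G_{i,0}}$ for every $i$, and $w_i=x-i$. Therefore
$$
\ell_{U_i}-\ell_{U_{i-1}}=u_iw_i. \tag{5}
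$$

Suppose that $v$ violates the $k$th inequality, and let $i$ be its critical index. By Eq. (4), we can choose $x$ with
$$
2k<X_I(1)<x<X_J(1)<2k+1 .
$$
Put $t_h=u_hw_h(x,1)=u_h(x-z_h)$.

The terms $t_h$ are negative in $A_k$ and positive in $B_k$, and their sum over $I$ is positive. All terms before $I$ are positive, because there $z_h\le2k-1$. Hence $\sum_{i'<h\le i}t_h>0$ for every $i'<i$.

Similarly, the terms are negative in $C_k$ and positive in $D_k$, and their sum over $J$ is negative. All terms after $J$ are negative, because there $z_h\ge2k+2$. Hence $\sum_{i<h\le i'}t_h<0$ for every $i'>i$.

By Eq. (5), $\ell_{U_i}$ is strictly larger than every other $\ell_{U_{i'}}$ at $(x,1)$. The same holds at a nearby point $\xi$ with $y>1$. Only upper regions can contain $\xi$, so the overall maximum at $\xi$ is attained by an upper region, and hence by $U_i$. But $\xi\notin U_i$, a contradiction. Thus $v$ is a solution.

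*From a solution to a lifting.* Put $u_i=v_{j(i)}$, and define
$$
\begin{aligned}
\ell_{G_{i,j}}&=\sum_{h=1}^{i}u_h(x-h)-\sum_{l=1}^{j}v_l(y+l),\\
\ell_{\Delta_i}&=\ell_{G_{i-1,j(i)}}+\frac{u_i}{2}\Big((x-i)+(y+j(i))+\frac13\Big),\\
\ell_{U_i}&=\sum_{h=1}^{i}u_hw_h+\Lambda y .
\end{aligned}
$$
Each difference $\ell_{U_i}-\ell_{G_{i,0}}$ is a multiple of $y$. Choose $\Lambda$ so large that all these multiples are positive. Eq. (3) holds by construction. We check Definition 3 for each kind of region.

The function $\ell_{\Delta_i}$ minus the maximum of the four surrounding box functions equals
$$
\frac{u_i}{2}\Big(\frac13-|x-i|-|y+j(i)|\Big) \tag{6}
$$
on the whole plane. So $\ell_{\Delta_i}$ can be maximal only in $\Delta_i$.

Suppose that $\ell_{G_{i,j}}$ is maximal at $\xi$. Comparison with the neighboring boxes, and with $U_i$ if $j=0$, shows that $\xi$ lies in the uncut box. By Eq. (6), $\xi$ is not in the interior of a diamond at a corner of that box. Hence $\xi\in G_{i,j}$.

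Suppose that $\ell_{U_i}$ is maximal at $(x,y)$. Comparison with $G_{i,0}$, $U_{i-1}$ and $U_{i+1}$ gives $y\ge0$ and $w_i\ge0\ge w_{i+1}$. If $i$ is critical, comparison with the upper regions at the far ends of $I$ and $J$ also gives
$$
\sum_{h\in I}u_hw_h\ge0\ge\sum_{h\in J}u_hw_h ,
$$
that is, $X_I(y)\le x\le X_J(y)$. The affine function $X_J-X_I$ is positive at $0$ and, by Eq. (4), nonpositive at $1$. Thus $y\le1$, and $(x,y)\in U_i$. ∎

#### The game

A vector $g\in\mathbb R^N$ defines the affine function $g(x,y)=g_1x+g_2y+g_3$. Conversely, we regard an affine function as a vector whose coordinates after the third are zero. Let $\kappa_3$ be the third unit vector. For $4\le l\le N$, let $\kappa_l$ be the sum of the third and $l$th unit vectors. Each $\kappa_l$ defines the constant function $1$.

All players have the same actions:

- a *main action* $K$ for each region;
- a *shadow* $(K,l)$ for each region $K$ and each $3\le l\le N$;
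- a *probe* $[K,g]$ for each defining inequality $g\le0$ of each region $K$;
- two *guards*.

For distinct actions $a$ and $q$, define
$$
\gamma(a,q)=\begin{cases}
g,& a=K\text{ and }q=[K,g],\\
\kappa_l,& a=(K,l)\text{ and }q\text{ is a guard},\\
\kappa_3,& a\text{ is a probe or a guard, and }q\text{ is a guard},\\
0,&\text{otherwise.}
\end{cases}
$$
If player $i$ takes $a$ and all other players take $q\ne a$, then player $i+l-1$ (modulo $N$) receives the $l$th coordinate of $\gamma(a,q)$. In all remaining states, all payoffs are zero.

This is well defined because, for $N\ge3$, such a state determines $i$, $a$ and $q$. Cyclic shifts of the players are symmetries, so the game is weakly symmetric. The bounds on its size follow from those for the regions.

Write $\bar q=(q,\dots,q)$ for the actions of the other players. Then $s(a,\bar q)=\gamma(a,q)$ for $a\ne q$, and $s(q,\bar q)=0$. The distinguished states are
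$$
\sigma^j=(G_{0,j},\bar q_j),\qquad q_j=[G_{0,j},\,y+j].
$$
They have $s(\sigma^j)=y+j$, and in particular $s_2(\sigma^j)=1$.

The payoff vectors include $0$ and the basis $x-1,\ y+1,\ \kappa_3,\dots,\kappa_N$. Hence $1,s_1,\dots,s_N$ are linearly independent.

#### Proof of part (b)

Take the lifting that Lemma 2 associates with $v$. Put
$$
c_K=\ell_K,\qquad c_{(K,l)}=\ell_K-\kappa_l .
$$
The differences of these points include positive multiples of the basis above, so their convex hull has an interior point. Use this point as $c_a$ for all probes and guards.

We verify Eq. (2) with $e=0$. If $a$ is a probe or a guard, the vectors $c_{a'}-c_a$ positively span $\mathbb R^N$, so any payoff vector has the required form.

If player 1 takes a main action or a shadow, the payoff vector is nonzero only when all other players take the same probe or guard. For a shadow $(K,l)$, the only nonzero payoff vector is $\kappa_l=c_K-c_{(K,l)}$.

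For a main action $K$, the nonzero payoff vectors are its defining functions $g$. The polyhedron
$$
\{\xi:\ \ell_{K'}(\xi)-\ell_K(\xi)\le0\text{ for all }K'\}
$$
contains the private points of $K$, and it is contained in $K\subseteq\{g\le0\}$. By the affine Farkas lemma, there are nonnegative numbers $\mu_{K'}$ and $\mu_0$ with
$$
g=\sum_{K'\neq K}\mu_{K'}(\ell_{K'}-\ell_K)-\mu_0\kappa_3 .
$$
Since $-\kappa_3=c_{(K,3)}-c_K$, this has the form of Eq. (2).

At $\sigma^j$ we use the particular representation $y+j=v_j^{-1}(c_{G_{0,j-1}}-c_{G_{0,j}})$. The resulting strategy has dimension $N$ and $p_j=\varepsilon/v_j$. ∎

#### Proof of part (a)

Let $T$ fix the payoffs. If the other players always take the same main action, all payoffs vanish. So $T$ fixes the payoffs at $0$. From now on we regard each $s(\sigma)$ only as an affine function.

*Step 1: a potential.* Since $T$ need not be ZD, we need a substitute for Eq. (1). It is an undiscounted relative of the next-round correction condition of Ref. [5].

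Let the other players randomize uniformly and independently. Let $R$ be any closed communicating class, and let $P$ be the transition matrix on $R$. If $\sigma\in R$ and $T(a|\sigma)>0$, then $(a,b)\in R$ for every $b$.

Because $P$ is irreducible, the range of $P-\mathrm{Id}$ consists of the functions with stationary mean zero. The stationary mean of $Ps$ is zero. Hence there are affine functions $\Phi(\sigma)$, for $\sigma\in R$, with $P\Phi-\Phi=Ps$. Define
$$
d(\sigma,b)=\sum_aT(a|\sigma)\,[\Phi(a,b)-s(a,b)]-\Phi(\sigma).
$$
For every $\sigma\in R$, the uniform average of $d(\sigma,b)$ over $b$ is zero.

Now change the behavior of the other players, at one state $\sigma\in R$ only, to a product distribution $Q$ with full support. The class $R$ remains closed and irreducible. Let $\rho>0$ be its new stationary distribution, and average $d$ over the new stationary process. The terms in $\Phi$ cancel, and we obtain
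$$
\rho(\sigma)\sum_bQ(b)\,d(\sigma,b)=-\sum_{\sigma'\in R}\rho(\sigma')s(\sigma')=0 .
$$
Letting $Q$ tend to a point mass gives
$$
\Phi(\sigma)=\sum_aT(a|\sigma)\,[\Phi(a,b)-s(a,b)]\qquad\text{for all }\sigma\in R\text{ and all }b. \tag{7}
$$

*Step 2: maximizers.* This step adapts the extreme-coefficient argument of Refs. [3, 4]. Put $f(\xi)=\max_{\sigma\in R}\Phi(\sigma)(\xi)$. We claim:

$(*)$ If $\Phi(\sigma)(\xi)=f(\xi)$, then $T(\cdot|\sigma)$ is supported on main actions whose regions contain $\xi$.

Indeed, Eq. (7) gives $\sum_aT(a|\sigma)\,s(a,b)(\xi)\le0$ for every $b$. For $b=\bar q$ with $q$ a guard, the left side is the total probability of the actions that are neither main nor equal to $q$. Using both guards, we see that only main actions have positive probability. For $b=\bar q$ with $q=[K,g]$, the inequality reads $T(K|\sigma)\,g(\xi)\le0$. This proves $(*)$.

*Step 3: a lifting.* For each region $K$, choose a private point and a state $\sigma_K\in R$ whose potential attains $f$ there. By $(*)$, $T(K|\sigma_K)=1$. Thus $(K,b)\in R$ for every $b$, and in particular $R$ contains every $\sigma^j$. Put $\ell_K=\Phi(\sigma_K)$. Eq. (7) gives
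$$
\Phi(K,b)=\ell_K+s(K,b). \tag{8}
$$
Substituting this back into Eq. (7), we find that
$$
\Phi(\sigma)=\sum_KT(K|\sigma)\,\ell_K \tag{9}
$$
whenever $\sigma\in R$ and $T(\cdot|\sigma)$ is supported on main actions.

By $(*)$ and Eq. (9), $f\le\max_K\ell_K$. The reverse inequality holds by the definition of $f$. If $\ell_K(\xi)=f(\xi)$, then $(*)$ applied to $\sigma_K$ gives $\xi\in K$. So $(\ell_K)$ is a lifting, and Lemma 2 provides a solution $v$ satisfying Eq. (3).

*Step 4: the probabilities.* The point $\xi=(1/2,-j)$ lies in $G_{0,j}$ and $G_{0,j-1}$ and in no other region. Their two functions agree at $\xi$, so both equal $f(\xi)$. By Eq. (8), $\Phi(\sigma^j)=\ell_{G_{0,j}}+(y+j)$, which also attains $f$ at $\xi$. By $(*)$, $T(\cdot|\sigma^j)$ is supported on these two actions. Eqs. (9) and (3) now give
$$
\ell_{G_{0,j}}+(y+j)=\ell_{G_{0,j}}+p_jv_j\,(y+j).
$$
Hence $p_j=1/v_j$. ∎

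### Proof of Proposition 5

A cone is *pointed* if it contains no line. We allow the cone $\{0\}$.

**Lemma 3.** *Let finitely many vectors $g(a,b)$ span $\mathbb R^2$, and put*
$$
\Gamma_a=\{\lambda:\lambda\cdot g(a,b)\le0\text{ for all }b\}.
$$
*The following are equivalent.*

*(i) There are points $c_a\in\mathbb R^2$ such that each $g(a,b)$ is a nonnegative combination of the vectors $c_{a'}-c_a$.*

*(ii) There are pointed closed convex cones $P_a\subseteq\Gamma_a$ that cover $\mathbb R^2$.*

*Proof.* Given (i), take $P_a=\{\lambda:\lambda\cdot c_a=\max_{a'}\lambda\cdot c_{a'}\}$. These cones cover the plane and lie in $\Gamma_a$. They are pointed because the vectors $c_{a'}-c_a$ span the plane.

Given (ii), take a minimal subcover. It consists of sectors, none of which contains another. List their starting rays counterclockwise, with generators $r_1,\dots,r_k$. The sector from $r_i$ to $r_{i+1}$ lies in the $i$th member, so its angle is less than $\pi$. Hence $\sum_it_ir_i=0$ for some $t_i>0$.

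The vectors $t_ir_i$, rotated by a right angle, are the edges of a convex polygon with outer normals $r_i$. Assign the vertex between edges $i$ and $i+1$ to the action $a$ of the $i$th member. Its normal cone lies in $\Gamma_a$, so its tangent cone contains every $g(a,b)$. Assign an interior point to all remaining actions. ∎

To prove Proposition 5, first reject the input if $1,s_1,s_2$ are linearly dependent. Otherwise the payoff points are not collinear. We must decide whether condition (ii) holds for $g=s-e$ and some $e$.

*A test for fixed $e$.* Any $\Gamma_a$ without interior can be replaced by $\{0\}$. Suppose first that no $\Gamma_a$ is the whole plane. Call a sufficiently thin sector inside a half-plane, along one of its two boundary rays, an *end* of that half-plane. We claim that (ii) holds exactly when

1. the cones $\Gamma_a$ cover the plane, and
2. every half-plane $\Gamma_a$ has an end contained in some $\Gamma_{a'}$ with $a'\ne a$.

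For necessity of the second condition, note that a pointed closed cone $P_a$ misses a boundary ray of the half-plane, apart from the origin. It therefore misses an end. This end is covered by finitely many other cones, so a thinner end lies in one of them.

For sufficiency, cut such an end off each half-plane and keep the closure of the rest. If a half-plane occurs more than once, cut opposite ends off two of its copies. Different half-planes have ends with disjoint interiors, so every removed end is still covered. All the remaining cones are pointed.

If at least three of the $\Gamma_a$ are the whole plane, then (ii) holds. If one or two are, replace each of them by a half-plane in all possible ways. This loses nothing, since each pointed cone lies in a half-plane. The test depends only on the cyclic order, with ties, of the boundary rays and their opposites. So only polynomially many replacements need to be tried, and all can be taken rational.

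*Choice of $e$.* The outcome depends only on which vectors $s(\sigma)-e$ vanish and on the cyclic order of the nonzero vectors $\pm(s(\sigma)-e)$. Consider the arrangement of all lines through two distinct payoff points. Every payoff point is one of its vertices, and these data are constant on each relatively open face. There are polynomially many faces, and a rational point in each can be computed in polynomial time. We test these points.

When a test succeeds, the cutting rays can be chosen rational and of polynomial size. Linear programming then gives rational $t_i$ in Lemma 3 and rational $\mu$ in Eq. (2). A small rational $\varepsilon$ yields the strategy. ∎

### Proof of Proposition 6

We first show that the regions always cover the plane. Boxes and diamonds cover $y\le0$. For a point $(x,y)$ with $y>0$, let $i+1$ be the least index with $x_{i+1}(y)\ge x$, and put $i=m$ if there is none. Then $(x,y)\in U_i$ unless $i$ is critical and $y>1$. In that case $i+1$ is the first occurrence in some $C_k$. An occurrence $h$ in $A_k$ has $h<i+1$ and $z_h=z_{i+1}$, so
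$$
x_h(y)-x_{i+1}(y)=(1-y)(h-i-1)>0 .
$$
This contradicts the minimality of $i+1$.

For a main action $K$, put
$$
P_K=\{\lambda\in\mathbb R^3:\ \lambda_3\ge0,\ \lambda\cdot g\le0\text{ for all defining functions }g\text{ of }K\}.
$$
This cone is pointed, because $K$ has two nonparallel defining lines. It contains $(x,y,1)$ for all $(x,y)\in K$. Since these finitely many cones are closed, they cover the half-space $\lambda_3\ge0$. Assign the four closed octants of $\lambda_3\le0$ to four different shadows, and assign $\{0\}$ to all other actions. We obtain pointed cones $P_a$ that cover $\mathbb R^3$ and satisfy
$$
\lambda\cdot s(a,b)\le0\qquad\text{for all }\lambda\in P_a\text{ and all }b.
$$

For part (a), let $\Pi$ be a two-dimensional subspace containing the two given vectors, and let $g$ be the orthogonal projection of $s$ onto $\Pi$. The vectors $g(a,b)$ span $\Pi$, and the cones $P_a\cap\Pi$ satisfy condition (ii) of Lemma 3. Hence Eq. (2), and then Eq. (1), holds with $g$ in place of $s-e$. Taking inner products shows that $\lambda\cdot s\in V$ for every $\lambda\in\Pi$.

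For part (b), let $S_t$ be the sum of the payoff vectors of the first $t$ rounds. In round $t+1$, player 1 takes an action $a$ with $S_t\in P_a$. Whatever the others do,
$$
\|S_{t+1}\|^2\le\|S_t\|^2+\max_\sigma\|s(\sigma)\|^2 ,
$$
and the claim follows by induction. ∎
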